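\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SC}{\mathscr{S}^{1,1}_{\mu,L}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The critical time-step of the conservative method]
{The critical time-step of the conservative method with mean dissipation restart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the algorithm RCM-mmd-r of Scagliotti and Colli Franzone. It integrates the equation $\ddot x+\nabla f(x)=0$ by the Symplectic Euler scheme, and it resets the velocity when the ratio of kinetic energy to elapsed time decreases. We ask which fixed time-steps $h$ guarantee convergence for every $\mu$-strongly convex function with $L$-Lipschitz gradient. We prove linear convergence for $h\le\sqrt\mu/(96L)$. Conversely, if the dimension is at least five and $h\ge C\sqrt\mu/L$, with $C$ an absolute constant, we construct a $C^\infty$ function in the class and an open set of starting points from which the algorithm never restarts and diverges exponentially. In dimensions three and four we prove the same for $h\ge C\log(2L/\mu)\sqrt\mu/L$. In particular, the customary step $h=1/\sqrt L$ can fail from dimension three on when $L/\mu$ is large. By contrast, the companion algorithm RCM-mmd-dr, which discretizes the same restart criterion in differential form, converges on the whole class for every $h<\sqrt{2/L}$.
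\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the problem
\[
\min_{x\in\R^n}f(x),
\]
where $f$ belongs to the class $\SC$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We write $\kappa=L/\mu$. When $\mu$ is unknown, momentum methods are commonly combined with an adaptive restart (see \cite{OC}, \cite{SBC}). One can go further and let the restart be the only source of dissipation. A particle is then released from rest, moves according to
\begin{equation}\label{eq:ode}
\ddot x+\nabla f(x)=0,
\end{equation}
and is stopped at a suitable instant. In \cite{SI} and \cite{TPL} it is stopped at a maximum of the kinetic energy $E=\frac12|\dot x|^2$. Scagliotti and Colli Franzone \cite{SCF} proposed to stop it at a maximum of the \emph{mean dissipation} $E(t)/t$, and they proved linear convergence for every $C^2$ function in $\SC$.

Two algorithms are derived from this criterion in \cite{SCF}, both based on the Symplectic Euler scheme. The first, RCM-mmd-r, compares consecutive values of the mean dissipation. The second, RCM-mmd-dr, evaluates a formula for its derivative. Both converge in the experiments of \cite{SCF}, where the time-step is $h=1/\sqrt L$. However, the discrete convergence theorem of that paper covers only a third algorithm, which uses a gradient restart. To the best of our knowledge, neither global convergence nor divergence of RCM-mmd-r at this time-step has been established.

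In this paper we determine how far the continuous-time theorem extends to RCM-mmd-r. Let $h^*$ be the supremum of the time-steps for which the algorithm converges for every $f\in\SC$ on $\R^n$ and every starting point. We prove that
\begin{equation}\label{eq:main}
\frac1{96}\,\frac{\sqrt\mu}{L}\le h^*\le C\,\frac{\sqrt\mu}{L}\qquad\text{for every }n\ge5,
\end{equation}
where $C$ is an absolute constant. For $n=3,4$ our upper bound has an additional factor $\log(2\kappa)$. Thus, for $n\ge5$, the critical time-step is smaller than $1/\sqrt L$ by a factor of order $\sqrt\kappa$. A safe time-step cannot be chosen without information on $\mu$, which is the constant that the restart was meant to dispense with.

The closest earlier examples concern the heavy-ball method without restart. Lessard, Recht and Packard \cite{LRP} found a cycle for Polyak's tuning. Goujaud, Taylor and Dieuleveut \cite{GTD} excluded acceleration for every fixed tuning by means of planar cycles, which are robust because the Hessian is constant near the orbit. Pasechnyuk-Vilensky and Tak\'a\v{c} \cite[Lemma~A.8]{PT} start geometric spirals from rest with the help of one additional coordinate (see also \cite{He}). We use all of these devices: rotating orbits, locally constant Hessians and an additional coordinate. For Nesterov's method, Bao, Chen, Li and Sun \cite{BCLS} showed that the gradient restart may never occur, but in their example the iterates still converge. On the positive side, accelerated methods based on \eqref{eq:ode} are obtained in \cite{FW} and \cite{WSF}, with a different integrator and with random or prescribed restart times.

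Our problem has two further difficulties. The mean dissipation must not decrease at any step of the divergent orbit, from the first step on. Moreover, in order to reach the order in \eqref{eq:main}, a rapidly rotating motion must acquire a fixed fraction of the kinetic energy within a time of order $1/\sqrt\mu$. We achieve this with two oscillators that pass alternately through the resonances $2:1$ and $1:2$.

In Section~\ref{sec:ex} we define the algorithms and give an explicit divergent example with $n=3$, $h=1/\sqrt L$ and $\kappa=10^7$. In Section~\ref{sec:conv} we prove the lower bound in \eqref{eq:main}, and we show that RCM-mmd-dr converges for every $h<\sqrt{2/L}$. Section~\ref{sec:div} contains the main construction and the upper bound. Both bounds hold, with constants depending on $\alpha$, for every criterion $E(t)/t^\alpha$ with $0<\alpha<2$. The upper bound also covers the kinetic energy restart $\alpha=0$.

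\section{The algorithms and an explicit example}\label{sec:ex}

Given $x_0\in\R^n$ and $h>0$, the Symplectic Euler scheme started from rest is
\begin{equation}\label{eq:se}
v_0=0,\qquad v_{k+1}=v_k-h\nabla f(x_k),\qquad x_{k+1}=x_k+hv_{k+1}.
\end{equation}
Equivalently, $x_{-1}=x_0$ and
\begin{equation}\label{eq:leap}
x_{k+1}-2x_k+x_{k-1}=-h^2\nabla f(x_k),\qquad k\ge0.
\end{equation}
Let $\alpha\ge0$. A \emph{cycle} of the algorithm RCM$_\alpha$ runs \eqref{eq:se} up to the first index $m\ge1$ such that
\begin{equation}\label{eq:test}
\frac{|v_{m+1}|^2}{(m+1)^\alpha}<\frac{|v_m|^2}{m^\alpha}.
\end{equation}
The iterates of the cycle are $x_1,\dots,x_m$. The next cycle starts from rest at $x_m$, with the counter set to zero. If \eqref{eq:test} never holds, we put $m=\infty$.

In the terminology of \cite{SCF}, RCM$_1$ is RCM-mmd-r (Algorithm~1 there) and RCM$_0$ is RCM-kin. We read the restart branch of Algorithm~1 as a repetition of its initialization. The divergence results do not depend on this reading, since that branch is never executed in them.

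We denote by $x^*$ the minimizer of $f$, and we set $f^*=f(x^*)$. We identify $\C$ with $\R^2$, and a dot between vectors denotes the real scalar product.

\begin{proposition}\label{prop:ex}
Let $\mu=10^{-7}$ and $L=h=1$. There exist $f\in\SC$ on $\R^3$ and a starting point from which RCM-mmd-r never restarts and $|x_k|\ge e^{k/50}$ for every $k$.
\end{proposition}

\begin{proof}
We write $x=(z,w)\in\R\times\C$. Let $\zeta=e^{1/50+i\pi/4}$. Then $2-\zeta-\zeta^{-1}=a-ib$, where
\[
a=2-\sqrt2\cosh\tfrac1{50}\in(0.58,0.59),\qquad b=\sqrt2\sinh\tfrac1{50}<0.0283.
\]
The $C^{1,1}$ function
\[
\psi(w)=|w|^2\Big(\frac a2-\frac b8\sin(8\arg w)\Big)
\]
satisfies $\nabla\psi(\zeta^k)=(a-ib)\zeta^k$. In the polar frame, the Hessian of $|w|^2g(\arg w)$ has diagonal entries $2g$ and $2g+g''$, and off-diagonal entries $g'$. Hence $\|\nabla^2\psi-a\,\Id\|\le8b<0.23$ for $w\ne0$.

We set $\vartheta=1/2000$, $\nu=2\sin(\vartheta/2)$, $R=24/\nu^2$ and $A=R/\sin\vartheta<2\cdot10^{11}$. We define
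\[
z_k=-\frac A\nu\cos\big((k+\tfrac12)\vartheta\big),\qquad x_k=(z_k,\zeta^k)\quad(k\ge0),
\]
so that $z_k-z_{k-1}=A\sin k\vartheta$. We have $|x_k-x_0|\ge R$ for every $k\ge1$. This follows from the first coordinate if $k\le2000$, and from $|\zeta^k|\ge e^{40}$ otherwise. Let $p=\zeta^{-1}-1$, for which $\frac12<|p|^2<1$, and let
\[
f(x)=\frac{\nu^2}2z^2+\psi(w)+p\cdot(w-1)\Big(1-\frac{|x-x_0|^2}{R^2}\Big)_+^2 .
\]
The gradient of the last term has Lipschitz constant at most $12/R=\nu^2/2$. Since $\nu^2/2>10^{-7}$, we have $f\in\SC$. The same gradient equals $(0,p)$ at $x_0$ and vanishes at every other $x_k$. It follows that $x_1=x_0-\nabla f(x_0)$ and that \eqref{eq:leap} holds for $k\ge1$.

Finally, $|v_k|^2=S(k\vartheta)$ for $k\ge1$, where $S(s)=A^2\sin^2s+|p|^2e^{80s}$. We have
\[
sS'(s)-S(s)=A^2(s\sin2s-\sin^2s)+|p|^2(80s-1)e^{80s}.
\]
For $\vartheta\le s\le1$ the first term is at least $R^2/4$, because $2s\cot s\ge\frac54$, and the second is at least $-1$. For $s\ge1$ the first term is at least $-10^{23}s$, and the second is at least $se^{80}>10^{34}s$. Hence $|v_k|^2/k$ is strictly increasing.
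\end{proof}

\begin{remark}\label{rem:idea}
The example suggests the order of the threshold. The discretization error can feed a spiral at a relative rate of order $h^2L$ per step. A slow coordinate hides the spiral from the test for about $1/(h\sqrt\mu)$ steps. During this time the spiral gains a factor $\exp(chL/\sqrt\mu)$. Here the initial energy of the spiral is polynomially small in $\kappa$, relative to the slow motion, and this costs a logarithm. We remove the loss in Lemma~\ref{lem:cascade}.
\end{remark}

\section{Convergence for small time-steps}\label{sec:conv}

We set $E_k=\frac12|v_k|^2$. The following lemma replaces the conservation of energy. Its second inequality rests on the known expression of the energy error as the error of the trapezoidal rule (see, e.g., \cite{Or}). We give the proof in Appendix~\ref{app:energy}.

\begin{lemma}\label{lem:energy}
Let $f\in\SC$. Along \eqref{eq:se}, for every $k\ge0$,
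\begin{align}
f(x_k)&\le f(x_0)-E_k+Lh^2\sum_{l=1}^kE_l,\label{eq:up}\\
f(x_k)&\ge f(x_0)-\frac12v_k\cdot v_{k+1}-\frac{Lh^2}4\sum_{l=1}^kE_l.\label{eq:low}
\end{align}
\end{lemma}

We bound the length of a cycle by means of a discrete virial inequality. A continuous-time inequality of this kind is used in \cite[Lemma~2]{WSF} to study averaged trajectories.

\begin{theorem}\label{thm:conv}
Let $0<\alpha<2$, $N=\lceil16^{1/\alpha}\rceil$ and $0<h\le\sqrt\mu/(6NL)$. Then RCM$_\alpha$ converges linearly for every $f\in\SC$ and every starting point. In particular, if $h\le\sqrt\mu/(96L)$, the $k$-th iterate of RCM-mmd-r, counted over all cycles, satisfies
\[
f(x_k)-f^*\le e^{-\mu h^2k/2}\big(f(x_0)-f^*\big).
\]
\end{theorem}

\begin{proof}
We consider one cycle, and we may assume that $\Delta:=f(x_0)-f^*>0$. Let $J=\lceil2/(h\sqrt\mu)\rceil\le3/(h\sqrt\mu)$ and $K=NJ$. Then $Lh^2K\le\frac12$. The sequences $E_k/k^\alpha$ and $E_k$ are non-decreasing for $1\le k\le m$. Therefore \eqref{eq:up} gives
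\begin{equation}\label{eq:desc}
f(x_k)\le f(x_0)-\tfrac12E_k\qquad\text{for }k\le\min\{m,K\}.
\end{equation}

We claim that $m<K$. Otherwise $E_K\le2\Delta$ by \eqref{eq:desc}, and so $E_k\le N^{-\alpha}E_K\le\Delta/8$ for $k\le J$. By convexity and \eqref{eq:low}, for $0\le k<J$ we have
\[
\nabla f(x_k)\cdot(x_k-x^*)\ge f(x_k)-f^*\ge\Delta-\frac\Delta8-\frac\Delta{64}\ge\frac34\Delta .
\]
Setting $a_k=\frac12|x_k-x^*|^2$, we deduce for the same indices that
\[
a_{k+1}-2a_k+a_{k-1}=h^2\big(E_k+E_{k+1}-\nabla f(x_k)\cdot(x_k-x^*)\big)\le-\tfrac12h^2\Delta .
\]
Since $a_{-1}=a_0\le\Delta/\mu$, two summations give $a_J\le\Delta/\mu-h^2\Delta J(J+1)/4<0$. This is a contradiction.

Thus \eqref{eq:desc} holds throughout the cycle. Strong convexity gives $E_1=\frac12h^2|\nabla f(x_0)|^2\ge\mu h^2\Delta$. Hence, for $1\le k\le m$,
\[
f(x_k)-f^*\le\big(1-\tfrac12\mu h^2k^\alpha\big)\Delta\le\exp\big(-\tfrac12\mu h^2\min\{1,K^{\alpha-1}\}\,k\big)\Delta .
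\]
We conclude by concatenating the cycles.
\end{proof}

The algorithm RCM-mmd-dr is obtained by replacing \eqref{eq:test} with
\begin{equation}\label{eq:dr}
|v_{m+1}|^2+2\varepsilon(m+1)\nabla f(x_{m+1})\cdot v_{m+1}>0.
\end{equation}
The formula in \cite{SCF} has $\varepsilon=1$, while measuring the elapsed time as $(m+1)h$ gives $\varepsilon=h$. In either case, a time-step of order $1/\sqrt L$ is safe.

\begin{proposition}\label{prop:dr}
Let $f\in\SC$, $\varepsilon>0$ and $0<h<\sqrt{2/L}$. Then the scheme \eqref{eq:se} with restart condition \eqref{eq:dr} converges to $x^*$ from every starting point.
\end{proposition}

The short proof is in Appendix~\ref{app:dr}.

\section{Divergence for larger time-steps}\label{sec:div}

The main result of the paper is the following.

\begin{theorem}\label{thm:div}
For every $\alpha\in[0,2)$ there is a constant $C_\alpha$ with the following property. Let $0<\mu\le L$, and assume that one of these conditions holds:
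\begin{itemize}
\item[(a)] $n\ge5$ and $h\ge C_\alpha\sqrt\mu/L$;
\item[(b)] $n\ge3$ and $h\ge C_\alpha\log(2\kappa)\sqrt\mu/L$.
\end{itemize}
Then there exist $f\in C^\infty(\R^n)$ with $\mu\,\Id\le\nabla^2f\le L\,\Id$ and a non-empty open set of starting points from which RCM$_\alpha$ never restarts and $|x_k|\to\infty$ exponentially fast.
\end{theorem}

We first work in units where the slow frequency is $1$, the fast frequency is $\Omega$ and the time-step is $\eta$. We prescribe an orbit, and then we build an objective function that generates it.

\subsection{Construction of the orbit}

We fix $\tau\in(0,\frac14]$ such that $2t\cot t\ge1+\alpha/2$ on $(0,4\tau]$. We also fix two smooth functions. The first is $\chi:\R\to[0,1]$, equal to $1$ on $[-\frac18,\frac18]$ and to $0$ outside $[-\frac14,\frac14]$. The second is a non-decreasing function $\Lambda$, with $\Lambda(s)=0$ for $s\le0$ and $\Lambda(s)=s$ for $s\ge1$.

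The parameters of the construction are two integers $P>M$ with $P\equiv1\pmod M$, and two real numbers $\gamma\ge1$ and $\delta>0$. We set
\begin{equation}\label{eq:par}
H=M^2\gamma,\quad\ \Omega=\frac{HP}{2\pi M},\quad\ \eta=\frac H{\Omega^2},\quad\ \sigma=\frac{2\pi}P=\frac{M\gamma}\Omega,\quad\ \theta=\Omega\eta=M\sigma,
\end{equation}
and we assume that
\begin{equation}\label{eq:adm}
\Omega\ge H^2,\qquad 2e^{-\gamma\tau}\le\delta\le H^{-2}.
\end{equation}
Throughout this section, $c$ and $C$ denote positive constants that depend only on $\alpha$. In particular, they do not depend on $M$, $P$, $\gamma$ or $\delta$. We assume that $M$ exceeds a sufficiently large constant depending only on $\alpha$. Then \eqref{eq:adm} implies
\begin{equation}\label{eq:facts}
\gamma\tau\ge2,\quad\gamma\delta\le M^{-4},\quad\gamma\le\Omega,\quad\theta^2\le\Omega^{-1}\le M^{-4},\quad\eta\le\tau/4,\quad\gamma P\eta=2\pi\sigma\le1.
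\end{equation}

Let $d\in\{1,2\}$. A \emph{profile} consists of amplitudes $\rho_j:\R\to[0,2]$ and frequencies $\omega_j:\R\to[1,2]$, for $1\le j\le d$. They depend only on $\tau$, they are smooth on $(\tau,\infty)$, and they satisfy the following conditions:
\begin{itemize}
\item $\rho_j=0$ on $(-\infty,\tau]$, $\rho_j=1$ on $[2\tau,\infty)$, and $\rho_1\le1$;
\item $\omega_j=1$ outside $(\tau,2\tau)$;
\item for $\tau<t\le2\tau$ and $0\le p\le4$,
\begin{equation}\label{eq:prof}
|\rho_j^{(p)}(t)|\le C(t-\tau)^{5-p},\qquad|\omega_j^{(p)}(t)|\le C(t-\tau)^{-p}.
\end{equation}
\end{itemize}
Given a profile, we set
\[
\varphi_j(t)=\int_0^t\omega_j(t')\,dt',\qquad r(t)=\delta\exp\Lambda\big(\gamma(t-3\tau)\big),
\]
and we define a curve $y(t)=(z(t),u(t))\in\R\times\C^d$ by
\begin{equation}\label{eq:curve}
z(t)=-\cos t,\qquad u_j(t)=r(t)\rho_j(t)e^{i\Omega\varphi_j(t)}.
\end{equation}
The rotation is created during $[\tau,2\tau]$, and it starts to grow at time $3\tau$. We put $t_*=3\tau+2/\gamma\le4\tau$. Then
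\begin{equation}\label{eq:r}
r(t)\le e^2\delta\le1\quad\text{for }t\le t_*,\qquad\qquad r(t)\ge2\quad\text{for }t\ge4\tau.
\end{equation}

We say that $W\in C^\infty(\R\times\C^d)$ is a \emph{launching potential} for this curve if:
\begin{itemize}
\item[(W1)] $-\frac12\Id\le\nabla^2W\le C\,\Id$;
\item[(W2)] $W(z,u)=0$ whenever $z\ge z(2\tau)$ or $\min_j|u_j|\ge1$;
\item[(W3)] the vector $\nabla W(y(t))+\big(0,\,u(t)+\Omega^{-2}\ddot u(t)\big)$ vanishes for $t\in[0,\tau]$, and its norm is at most $C\Omega^{-2}$ for $t\in[\tau,3\tau]$.
\end{itemize}

\begin{proposition}\label{prop:red}
Assume \eqref{eq:adm}, and assume that the curve \eqref{eq:curve} has a launching potential. Then, for every $n\ge2d+1$, there exist $F\in C^\infty(\R^n)$ with $\frac14\Id\le\nabla^2F\le C\Omega^2\Id$ and a non-empty open set of starting points from which RCM$_\alpha$, applied to $F$ with time-step $\eta$, never restarts and diverges exponentially.
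\end{proposition}

The proof requires two lemmas. We introduce the notation
\[
t_k=(k+\tfrac12)\eta,\qquad y_k=y(t_k),\qquad\nu=\frac2\eta\sin\frac\eta2,\qquad Q(z,u)=\frac{\nu^2}2z^2+\frac12|u|^2,
\]
and $\Delta_\eta g(t)=\eta^{-2}\big(g(t+\eta)-2g(t)+g(t-\eta)\big)$. We have $\Delta_\eta z=-\nu^2z$ and $\frac78\le\nu^2\le1$. For $k\ge0$ we define the residual force and the separation by
\begin{equation}\label{eq:res}
e_k=-\big(0,\,u(t_k)+\Omega^{-2}\Delta_\eta u(t_k)\big)-\nabla W(y_k),\qquad\ell_k=\inf_{l\ge0,\ l\ne k}|y_l-y_k|.
\end{equation}

\begin{lemma}\label{lem:sep}
For every $k\ge0$ we have $\ell_k>0$ and $|e_k|\le C\ell_k/M$. Moreover, $\ell_k\ge c\sigma r(t_k)$ if $t_k>3\tau$.
\end{lemma}

\begin{proof}
We first estimate $e_k$. By \eqref{eq:prof} the curve $u$ is of class $C^4$. For $s=t-\tau\in(0,\tau]$ it satisfies
\[
|u^{(4)}(t)|\le C\delta s^5(\Omega+1/s)^4\le C\delta\Omega^4 .
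\]
Since $|r^{(p)}|\le C\gamma^pr$ for $p\le4$, the bound $|u^{(4)}|\le C\Omega^4r$ holds on all of $\R$. Taylor's formula and $\gamma\eta\le1$ give
\begin{equation}\label{eq:taylor}
\Omega^{-2}|\Delta_\eta u-\ddot u|\le C\theta^2r.
\end{equation}
If $t_k<\tau/2$, then $e_k=0$. If $\tau/2\le t_k\le3\tau$, then (W3), \eqref{eq:taylor} and $\theta^2\delta\le\Omega^{-2}$ give
\begin{equation}\label{eq:e1}
|e_k|\le C\Omega^{-2}=C\eta/H.
\end{equation}
If $t_k>3\tau$, then $W$ vanishes near $y_k$, by (W2) and \eqref{eq:r}. In this range $|u+\Omega^{-2}\ddot u|\le C\gamma r/\Omega$. Using \eqref{eq:taylor} and $\theta^2\le1/\Omega$, we obtain
\begin{equation}\label{eq:e2}
|e_k|\le C\gamma r(t_k)/\Omega=C\sigma r(t_k)/M.
\end{equation}

We now estimate $\ell_k$. If $\tau/2\le t_k\le t_*$, then
\begin{equation}\label{eq:clock}
|y_l-y_k|\ge c\min\{1,|t_l-t_k|\}\qquad\text{for every }l\ge0.
\end{equation}
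For $t_l\le4\tau$ this follows from the coordinate $z$, and for $t_l>4\tau$ it follows from the coordinate $u_1$ and \eqref{eq:r}. The same two coordinates show that $\ell_k>0$ when $t_k<\tau/2$. Together with \eqref{eq:e1}, this proves the lemma for $t_k\le3\tau$.

Let $t_k>3\tau$. In view of \eqref{eq:e2}, it remains to show that $|y_l-y_k|\ge c\sigma r(t_k)$ for $l\ne k$. We distinguish three cases.
\begin{itemize}
\item Let $0<|l-k|<P$. Then $t_l>2\tau$, and the arguments of $u_1(t_l)$ and $u_1(t_k)$ differ by $2\pi(l-k)M/P$. Since $M$ and $P$ are coprime, this angle is at distance at least $\sigma$ from $2\pi\mathbb Z$. Hence $|y_l-y_k|\ge r(t_k)\sin\sigma$.
\item Let $|l-k|\ge P$ and $t_k\le t_*$. We apply \eqref{eq:clock}, observing that $P\eta=2\pi\sigma/\gamma$ and $r(t_k)\le e^2/\gamma$.
\item Let $|l-k|\ge P$ and $t_k>t_*$. Then $r(t_k\pm P\eta)=e^{\pm2\pi\sigma}r(t_k)$. Since $r$ is non-decreasing and $\rho_1\le1$, the ratio $|u_1(t_l)|/|u_1(t_k)|$ lies outside $(e^{-2\pi\sigma},e^{2\pi\sigma})$.
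\end{itemize}
In each case we obtain the required bound.
\end{proof}

The orbit in the original variables will be $x_k=(z(t_k),u(t_k)/\Omega)$. Its velocities $v_k=(x_k-x_{k-1})/\eta$ satisfy $|v_k|^2=S(k\eta)$, where
\[
S(t)=\nu^2\sin^2t+q(t),\qquad q(t)=\theta^{-2}\big|u(t+\tfrac\eta2)-u(t-\tfrac\eta2)\big|^2 .
\]

\begin{lemma}\label{lem:speed}
The function $S(t)/t^\alpha$ is strictly increasing on $(0,\infty)$. Moreover, $S(t+\eta)/S(t)\to e^{2\gamma\eta}$ as $t\to\infty$.
\end{lemma}

\begin{proof}
We prove that $t\dot S-\alpha S>0$. By the choice of $\tau$, the contribution of the slow coordinate satisfies
\begin{equation}\label{eq:slow}
\nu^2(t\sin2t-\alpha\sin^2t)\ge
\begin{cases}c\,t^2&\text{if }0<t\le4\tau,\\-3t&\text{if }t>4\tau.\end{cases}
\end{equation}
This settles the range $t\le\tau/2$, where $q=0$.

Let $\tau/2\le t\le t_*$. We write $\dot u_j=\Omega b_je^{i\Omega\varphi_j}$, with $b_j=i\omega_jr\rho_j+\Omega^{-1}(r\rho_j)'$. On $(-\infty,t_*+\eta]$ we have $|b_j|\le C\delta$. By \eqref{eq:prof}, both $b_j$ and $\omega_jb_j$ are Lipschitz there with constant $C\gamma\delta$. Consequently,
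\[
|(\omega_j(t')-\omega_j(t))\,b_j(t')|\le C\gamma\delta\eta\qquad\text{for }|t'-t|\le\eta.
\]
The increment $D_j(t)=u_j(t+\frac\eta2)-u_j(t-\frac\eta2)$ satisfies $|D_j|\le C\delta\theta$ and
\begin{align*}
|\dot D_j(t)-i\Omega\omega_j(t)D_j(t)|
&\le\Omega\int_{t-\eta/2}^{t+\eta/2}\big|\dot b_j(t')+i\Omega(\omega_j(t')-\omega_j(t))b_j(t')\big|\,dt'\\
&\le C\gamma\delta\theta.
\end{align*}
The vector $iD_j$ is orthogonal to $D_j$, so it does not contribute to the derivative of $|D_j|^2$. We deduce that $q+|\dot q|\le C\gamma\delta^2\le CM^{-4}$. For large $M$, the term \eqref{eq:slow} dominates.

Let $t\ge t_*$. Then $u(t\pm\frac\eta2)=e^{\pm(\gamma+i\Omega)\eta/2}u(t)$, and so
\[
q(t)=4\theta^{-2}\Big(\sinh^2\frac{\gamma\eta}2+\sin^2\frac\theta2\Big)\,d\,r(t)^2\ge\frac12r(t)^2,\qquad\dot q=2\gamma q.
\]
Hence $t\dot q-\alpha q\ge\gamma tq>0$. For $t>4\tau$ this quantity exceeds $3t$, since $q\ge2$ and $\gamma\ge8$. Together with \eqref{eq:slow}, this proves the first assertion. The second follows from $\dot q=2\gamma q$.
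\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
We realize the residual forces by the function
\[
B(y)=\sum_{k\ge0}e_k\cdot(y-y_k)\,\chi\Big(\frac{|y-y_k|}{\ell_k}\Big).
\]
The $k$-th term is supported in the closed ball of radius $\ell_k/4$ about $y_k$, and these balls are pairwise disjoint. They form a locally finite family, because $\ell_k\le|y_k-y_0|$ for $k\ge1$ and $|y_k|\to\infty$. Thus $B$ is smooth and $\nabla B(y_k)=e_k$. Lemma~\ref{lem:sep} gives $\|\nabla^2B\|\le C/M\le\frac18$.

By (W1), the function $\Phi=Q+W+B$ satisfies $\frac14\Id\le\nabla^2\Phi\le C\,\Id$. By \eqref{eq:res},
\[
\nabla\Phi(y_k)=-\big(\Delta_\eta z(t_k),\,\Omega^{-2}\Delta_\eta u(t_k)\big).
\]
On $\R\times\C^d\times\R^{n-2d-1}$ we define
\[
F(z,w,x')=\Phi(z,\Omega w)+\tfrac12|x'|^2,\qquad x_k=\big(z(t_k),u(t_k)/\Omega,0\big).
\]
Then $F$ has the stated Hessian bounds. The sequence $x_k$ solves \eqref{eq:leap} for $F$ with time-step $\eta$, and $x_{-1}=x_0$. It grows exponentially, and by Lemma~\ref{lem:speed} it never satisfies \eqref{eq:test}.

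It remains to perturb the starting point. We fix $k_0$ with $t_{k_0}>4\tau$. By (W2), \eqref{eq:r} and Lemma~\ref{lem:sep}, the Hessian of $F$ equals the constant matrix $\mathcal A=\mathrm{diag}(\nu^2,\Omega^2\Id,\Id)$ on balls of a fixed positive radius about the points $x_k$, $k\ge k_0$. As long as another orbit $x_k+\xi_k$ of \eqref{eq:leap} stays in these balls, we have
\[
\xi_{k+1}-2\xi_k+\xi_{k-1}=-\eta^2\mathcal A\xi_k .
\]
The eigenvalues of $\eta^2\mathcal A$ lie in $(0,4)$, so every solution of this recurrence is bounded by a fixed multiple of its initial data. The first $k_0$ steps depend continuously on the starting point. Therefore $\sup_k|\xi_k|\to0$ as $\xi_0=\xi_{-1}\to0$.

By Lemma~\ref{lem:speed},
\[
\inf_{k\ge1}|v_k|>0\qquad\text{and}\qquad\inf_{k\ge1}\frac{|v_{k+1}|^2\,k^\alpha}{|v_k|^2\,(k+1)^\alpha}>1.
\]
Hence, if $\xi_0$ is small enough, the perturbed orbit never satisfies \eqref{eq:test} either.
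\end{proof}

\subsection{Construction of the launching potential}

A rotation of very small amplitude needs no launching force.

\begin{lemma}\label{lem:easy}
For $d=1$ there is a profile such that $W=0$ is a launching potential whenever \eqref{eq:adm} holds with $\delta=1/\Omega$.
\end{lemma}

\begin{proof}
We take $\omega_1=1$ and any smooth $\rho_1$ that increases from $0$ to $1$ on $[\tau,2\tau]$ and is constant on either side. For $t\le3\tau$ we have
$|u+\Omega^{-2}\ddot u|=\delta\,|2i\dot\rho_1/\Omega+\ddot\rho_1/\Omega^2|\le C\Omega^{-2}$.
\end{proof}

With two oscillators we can reach an amplitude independent of $\Omega$. The construction is guided by two classical facts (see \cite{AKN}, \cite{MR}). When the frequencies vary slowly, the actions $I_j=\omega_j\rho_j^2$ are conserved. At the resonance $\omega_1=2\omega_2$, a weak coupling can convert one unit of $I_1$ into two units of $I_2$. If we alternate this resonance with $\omega_2=2\omega_1$, both actions grow geometrically. The coordinate $z$ serves as a clock. The proof below is a direct verification and does not use averaging theory.

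\begin{lemma}\label{lem:cascade}
For $d=2$ there is a profile such that a launching potential exists for all parameters satisfying \eqref{eq:adm}.
\end{lemma}

\begin{proof}
In this proof we use $s=t-\tau$ as the time variable.

\emph{Step 1: the profile.} Let $\beta=(2/3)^{1/10}$. We divide $[\beta\tau,\tau]$ into five consecutive intervals. On them we let the vector $(I_1,I_2;\omega_1,\omega_2)$ traverse the five segments
\begin{align*}
(\tfrac23,\tfrac23;1,1)&\to(\tfrac23,\tfrac23;2,1)\to(\tfrac13,\tfrac43;2,1)\\
&\to(\tfrac13,\tfrac43;1,2)\to(1,1;1,2)\to(1,1;1,1).
\end{align*}
The parametrization is smooth, and it is constant near the endpoints of each interval. We extend $I=(I_1,I_2)$ and $\omega=(\omega_1,\omega_2)$ to $(0,\tau]$ by
\[
I(\beta s)=\tfrac23I(s),\qquad\omega(\beta s)=\omega(s),
\]
and we set $I=\omega=(1,1)$ for $s\ge\tau$. For $s>0$ we define $\rho_j=\sqrt{I_j/\omega_j}$. Then $\rho_j(\beta s)=\beta^5\rho_j(s)$ on $(0,\tau]$. This self-similarity gives \eqref{eq:prof}, and also $\rho_j\ge cs^5$ on $(0,\tau]$. Since $I_1\le1$, we have obtained a profile.

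We call \emph{resonant} the second and fourth intervals and their rescaled copies. To them we assign the vectors $\mathbf m=(1,-2)$ and $\mathbf m=(2,-1)$, respectively. Outside the resonant intervals $\dot I=0$. On a resonant interval,
\[
\mathbf m\cdot\omega=0,\qquad\dot I=\lambda\mathbf m,\qquad|\lambda^{(p)}|\le Cs^{9-p}\quad(0\le p\le2),
\]
for a scalar function $\lambda$ that vanishes near the endpoints. In particular, $\phi:=\Omega\,\mathbf m\cdot(\varphi_1,\varphi_2)$ is constant on each resonant interval.

Let $r_j=\delta\rho_j$. For $0<s\le2\tau$, differentiation of \eqref{eq:curve} gives
\begin{equation}\label{eq:force}
u_j+\Omega^{-2}\ddot u_j=\Big[(1-\omega_j^2)r_j+\frac{i\delta^2\dot I_j}{\Omega r_j}+\frac{\ddot r_j}{\Omega^2}\Big]e^{i\Omega\varphi_j}.
\end{equation}

\emph{Step 2: the potential.} We fix a smooth, radial and compactly supported function $\Theta$ on $\C$ such that
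\[
\nabla\Theta(\xi)=\xi\ \text{ for }|\xi|=1,\qquad\nabla^2\Theta\ge-\tfrac1{12}\Id .
\]
We can take $\Theta(\xi)=\sqrt{2+2|\xi|^2}\,\chi(|\xi|/K)$ with a large absolute constant $K$. Indeed, the square root is convex, and the terms of the Hessian containing derivatives of $\chi$ are $O(1/K)$.

Let $s_0$ be the largest of the numbers $\tau,\beta\tau,\beta^2\tau,\dots$ that does not exceed $\tau\Omega^{-1/2}$. For $s\ge s_0$ and $u\in\C^2$ we define
\begin{align*}
W_1(s,u)&=\sum_{j=1}^2(\omega_j^2-1)\,r_j^2\,\Theta(u_j/r_j),\\
W_2(s,u)&=-\frac{\delta^2\lambda}\Omega\,\sin(m_1\arg u_1+m_2\arg u_2-\phi)\prod_{j=1}^2\chi\Big(\frac{|u_j|}{r_j}-1\Big),
\end{align*}
where $\mathbf m=(m_1,m_2)$, and $W_2=0$ outside the resonant intervals. Both functions vanish for $s$ near $s_0$, so we can extend them smoothly by zero to $s<s_0$. They also vanish for $s\ge\tau$.

In order to cancel the force exerted on the clock, we set
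\[
\Gamma(s)=\int_s^\tau(\partial_sW_1)(s',u(s'))\,ds',\qquad W_3(s,u)=\Gamma(s)\chi(|u|).
\]
For $s_0\le s'\le\tau$ the integrand equals
\[
\sum_{j=1}^2\Big[\Theta(1)\big((\omega_j^2-1)r_j^2\big)'-(\omega_j^2-1)r_j\dot r_j\Big],
\]
and elsewhere it is zero. This expression contains no fast phase, and so $|\Gamma|+|\dot\Gamma|+|\ddot\Gamma|\le C\delta^2$.

Finally, we fix a smooth non-decreasing function $T$ on $\R$, with bounded derivatives, such that $T(z)=\arccos(-z)-\tau$ for $-\cos\tau\le z\le-\cos2\tau$. We define
\[
W(z,u)=(W_1+W_2+W_3)(T(z),u).
\]
Property (W2) follows from the supports of $\Theta$ and $\chi$, since $r_j\le2M^{-4}$.

\emph{Step 3: proof of \textup{(W1)}.} Let $s_0\le s\le\tau$. The functions $W_1$ and $W_2$ are sums of terms $a(s)\Psi(u_1/r_1,u_2/r_2)$. The functions $\Psi$ have uniformly bounded $C^2$ norms, and uniformly bounded supports in the variables on which they depend. For $0\le p\le2$ the coefficients satisfy
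\[
|a^{(p)}|\le C\delta^2s^{10-p}\ \text{ in }W_1,\qquad|a^{(p)}|\le\frac{C\delta^2s^{10-p}}{\Omega s}\ \text{ in }W_2 .
\]
Each derivative in $s$ therefore costs a factor $C/s$, and each derivative in $u$ costs a factor $C/(\delta s^5)$. Since $0\le\omega_j^2-1\le3$ and $s\ge c\,\Omega^{-1/2}$, we obtain
\begin{gather*}
-\tfrac14\Id\le\nabla_u^2W_1\le C\,\Id,\qquad|\partial_sW_1|+|\partial_s^2W_1|+|\partial_s\nabla_uW_1|\le C\delta,\\
\|\nabla_u^2W_2\|+|\partial_sW_2|+|\partial_s^2W_2|+|\partial_s\nabla_uW_2|\le C\Omega^{-1/2}.
\end{gather*}
For other values of $s$ these bounds are trivial. The first and second derivatives of $W_3$ are bounded by $C\delta^2$. By the chain rule,
\[
-\big(\tfrac14+C\delta+C\Omega^{-1/2}\big)\Id\le\nabla^2W\le C\,\Id .
\]
This gives (W1) for large $M$.

\emph{Step 4: proof of \textup{(W3)}.} We evaluate all derivatives on the curve, where $|u|\le3\delta<\frac18$. There $\nabla_uW_3=0$ and $\partial_s(W_1+W_3)=0$. The sine in $W_2$ vanishes and $\phi$ is constant, so $\partial_sW_2=0$. Hence $\partial_zW=0$. For $s\ge s_0$ we have
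\[
\nabla_{u_j}W_1=(\omega_j^2-1)r_je^{i\Omega\varphi_j},\qquad
\nabla_{u_j}W_2=-\frac{i\delta^2\dot I_j}{\Omega r_j}e^{i\Omega\varphi_j}.
\]
These gradients cancel the first two terms of \eqref{eq:force}, and the third term is at most $C\Omega^{-2}$ in modulus. For $s<s_0$ we have $\nabla W=0$ on the curve. If $0<s<s_0$, the modulus of \eqref{eq:force} is at most
\[
C\big(s^5+s^4/\Omega+s^3/\Omega^2\big)\le C\Omega^{-2}.
\]
If $s\le0$, then $u=\ddot u=0$. This proves (W3).
\end{proof}

\subsection{Choice of the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Suppose first that $h^2L\ge5$. We take $f=\frac L2|x|^2$ and $x_0\ne0$. Both $x_k$ and $v_k$ solve the recurrence $\xi_{k+1}=(2-h^2L)\xi_k-\xi_{k-1}$ for $k\ge1$. By induction their norms at least double at each step, and the conclusion follows.

Now let $h^2L<5$. We fix $M$ as large as required above. In case (a) we fix $\gamma\ge1$, depending only on $\alpha$, such that $2e^{-\gamma\tau}\le(M^2\gamma)^{-2}$. In case (b) we take $\gamma=\tau^{-1}\log(2\kappa)$. In both cases $H=M^2\gamma\le C\log(2\kappa)$. By enlarging $C_\alpha$, we may assume that
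\begin{equation}\label{eq:hA}
h\ge AH\sqrt\mu/L,
\end{equation}
where $A\ge1$ is as large as we wish. Since $h^2L<5$, this forces $\kappa\ge A^2/5$. Thus, for large $A$,
\[
8h\sqrt\mu\le8\sqrt{5/\kappa}\le H^{-3}.
\]
As $P$ runs through $M+1,2M+1,\dots$, the numbers $\eta=4\pi^2M^2/(HP^2)$ decrease to zero. The first exceeds $1/H$, and consecutive ones differ by a factor of at most $4$. We can therefore choose $P$ such that
\[
2h\sqrt\mu\le\eta\le8h\sqrt\mu .
\]
From $\Omega^2=H/\eta$ and \eqref{eq:hA} we get $H^4\le\Omega^2\le\kappa$.

In case (a) we take $\delta=H^{-2}$ and use Lemma~\ref{lem:cascade}. In case (b) we take $\delta=1/\Omega$ and use Lemma~\ref{lem:easy}, noting that $2e^{-\gamma\tau}=1/\kappa\le\delta$. In both cases \eqref{eq:adm} holds, and Proposition~\ref{prop:red} provides a function $F$.

We set $f=(\eta/h)^2F$. The scheme for $f$ with time-step $h$ has the same positions as the scheme for $F$ with time-step $\eta$. The velocities differ by a constant factor, which does not affect \eqref{eq:test}. The eigenvalues of $\nabla^2f$ are at least $\eta^2/(4h^2)\ge\mu$, and they are at most
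\[
\frac{C\Omega^2\eta^2}{h^2}=\frac{CH\eta}{h^2}\le\frac{8CH\sqrt\mu}h\le\frac{8C}AL\le L
\]
for large $A$.
\end{proof}

The time-steps that escape Theorem~\ref{thm:div} are too small to give acceleration.

\begin{corollary}\label{cor:slow}
There are absolute constants $\kappa_0$ and $C$ with the following property. If $n\ge5$ and $\kappa\ge\kappa_0$, then for every $h>0$ there exist $f\in\SC$ and $x_0\ne x^*$ such that RCM-mmd-r either diverges or satisfies
\[
f(x_k)-f^*\ge e^{-Ck/\kappa}\big(f(x_0)-f^*\big)\qquad\text{for every }k.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:div} we may assume that $h\sqrt\mu\le C_1/\kappa$. Let $f=\frac\mu2|x|^2$, and let $\vartheta=2\arcsin(h\sqrt\mu/2)$. For large $\kappa_0$ we have $\vartheta\le2C_1/\kappa\le\frac1{10}$. Within a cycle,
\[
x_k=\frac{\cos((k+\frac12)\vartheta)}{\cos(\vartheta/2)}\,x_0,
\]
and $v_k$ is proportional to $\sin k\vartheta$. The function $\sin^2s/s$ is strictly decreasing on $[1.2,1.4]$, so $m\vartheta\le1.3$. Since $\tan1.35<5$, every iteration multiplies $|x|$ by at least $e^{-5\vartheta}$.
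\end{proof}

\begin{remark}
The restriction $\alpha<2$ in Theorem~\ref{thm:div} is necessary. If $h<\sqrt{2/L}$ and $x_0\ne x^*$, a gradient step of size $h^2$ strictly decreases $|\nabla f|$. Hence $|v_2|<2|v_1|$. For $\alpha\ge2$ every such cycle has length one, and RCM$_\alpha$ is the gradient method.
\end{remark}

\begin{remark}
The functions in Theorem~\ref{thm:div} have bounded third derivatives, because $W$ does and $\inf_k\ell_k>0$. As in \cite{GTD}, the rescaling $R^2f(x/R)$ makes the Lipschitz constant of the Hessian arbitrarily small and preserves the divergence. It also increases $f(x_0)-f^*$. We make no claim when both quantities are prescribed, which is the setting of \cite{Or}.
\end{remark}

\section{Conclusions}

The two discretizations of the mean dissipation criterion have different ranges of convergence on $\SC$. The differential test forces the objective function to decrease, and it is safe for every $h<\sqrt{2/L}$. The ratio test interprets a gain of kinetic energy as a decrease of the objective function. In dimension at least five, this interpretation is reliable precisely up to time-steps of order $\sqrt\mu/L$. At such time-steps RCM-mmd-r does not improve on the order of the worst-case rate of the gradient method.

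Some questions remain open. We do not know whether the logarithm is necessary in dimensions three and four, and our construction does not apply in dimensions one and two. The constant $C_\alpha$ has not been estimated. For RCM-kin we have proved only the divergence statement.

\appendix

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

\begin{proof}
For $l\ge1$, let $g(s)=f(x_{l-1}+shv_l)$. Then $0\le g''\le2Lh^2E_l$ almost everywhere. By \eqref{eq:se},
\[
g'(0)=(v_{l-1}-v_l)\cdot v_l\le E_{l-1}-E_l,\qquad g'(1)=(v_l-v_{l+1})\cdot v_l .
\]
Thus $g(1)-g(0)\le E_{l-1}-E_l+Lh^2E_l$. Moreover,
\begin{align*}
g(1)-g(0)&=\frac{g'(0)+g'(1)}2+\int_0^1\big(\tfrac12-s\big)g''(s)\,ds\\
&\ge\frac{v_{l-1}\cdot v_l-v_l\cdot v_{l+1}}2-\frac{Lh^2}4E_l .
\end{align*}
We sum both inequalities over $l=1,\dots,k$ and use $v_0=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:dr}}\label{app:dr}

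\begin{proof}
The first step of a cycle is a gradient step. It multiplies $f-f^*$ by at most $1-\mu h^2(2-Lh^2)<1$. Every later step $k\ge2$ of the cycle violates \eqref{eq:dr}, and so convexity gives
\begin{equation}\label{eq:mono}
f(x_k)-f(x_{k-1})\le h\nabla f(x_k)\cdot v_k\le-\frac{h|v_k|^2}{2\varepsilon k}.
\end{equation}
This proves the convergence if there are infinitely many cycles. If the last cycle is infinite, then \eqref{eq:mono} gives $\sum_k|v_k|^2/k<\infty$. It also gives $\nabla f(x_k)\cdot v_k\le0$, and hence $|v_{k+1}|\ge|v_k|$, for $k\ge2$. Therefore $v_k=0$ for every $k\ge2$, and $x_k=x^*$ for these indices.
\end{proof}

\end{document}
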